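# The Price of Perfect Uniformity: A Sharp 1/e Limit on One-vs-Rest Separability for Many Balanced Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Two reasons are given for learning features on the unit hypersphere: they can be spread uniformly, and a class that forms a spherical cap is linearly separable from the rest. We determine how far the two can be had together. Consider a perfectly uniform encoder into $S^{m-1}$ and $C$ equally likely classes. We prove that any part of the data on which each class is linearly separable from the others has mass at most $1/e+o(1)$, as $m,C\to\infty$ at arbitrary relative rates. The constant is sharp, and the separating hyperplanes are unrestricted. The proof rests on a leave-one-out inequality for Gaussian orthants and a positivity principle that needs only a linear random field. The bound concerns one-vs-rest separation and does not limit top-1 accuracy.

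## 1 Introduction

Contrastive methods usually place their features on the unit hypersphere. Wang and Isola (2020) explained these methods through two properties. *Alignment* asks that the two members of a positive pair receive the same feature. *Uniformity* asks that the features be uniformly distributed. When some encoder has both properties exactly, such encoders are the minimizers of the contrastive loss with infinitely many negatives.

Their paper opens with two pictures. Figure 1 shows features spread over the whole sphere. Figure 2 shows a class gathered in a cap, which a hyperplane cuts off from everything else. It is natural to hope for a stronger form of their theorem, in which the best aligned and uniform encoder realizes the second picture for all classes at once. This is possible on the circle, where arcs tile. It is also possible for two classes in any dimension.

We show that it is impossible for many balanced classes in high dimension, and we find the exact asymptotic loss. The obstruction applies to every data distribution, augmentation scheme and architecture that produces perfectly uniform features.

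Our results are as follows.

- For $C$ balanced classes and perfectly uniform features on $S^{m-1}$, at most $1/e+o(1)$ of the data is one-vs-rest separable as $\min(m,C)\to\infty$. The value $1/e$ is attained.
- If positive pairs share labels, a perfectly aligned encoder within $O(1/C)$ of the optimal uniformity loss, at fixed kernel bandwidth, is fully separable. The entire drop to $1/e$ therefore occurs over this last stretch of the loss.
- In high dimension, congruent caps of vanishing measure cover at most $1/e+o(1)$ of the sphere *exactly once*, however many caps are used.

## 2 Related Work

**Limits of alignment and uniformity.** F. Wang and Liu (2021) observed empirically that uniformity competes with tolerance for semantically similar samples. Saunshi et al. (2022) and Y. Wang et al. (2022) showed that *some* optimal encoders are useless downstream, which leaves room for an inductive bias to select a good one. Our bound applies to *every* perfectly uniform encoder, including one chosen with knowledge of the labels.

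**Partial coverings and soft packings.** The closest geometric results bound the measure covered at least once, under a budget on the total measure. At total measure one, Erdős, Few and Rogers (1964) obtained a bound of about $0.92$ for equal balls in high dimension. Hoehner and Kur (2025) obtained the sharp value $1-1/e$ for $e^{o(\sqrt m)}$ congruent caps in antipodal pairs, also by passing to Gaussian space. Our problem has no budget, because a linear probe may fire on a set far larger than its class. The caps may even cover the whole sphere, so bounds on coverage do not settle it. The area covered exactly once was studied for planar lattices by Edelsbrunner, Iglesias-Ham and Kurlin (2015).

**Correlation inequalities and positivity.** For two variables, our Proposition 1 is the inequality of Slepian (1962). Gladkov (2024) proved a quadratic inequality for the probabilities that exactly one of several increasing events occurs in a product space. Our product inequality also uses convexity, and its proof is in the style of stochastic localization (Eldan, 2013). Proposition 2 is a form of the positivity principle of Talagrand (2003), which Panchenko (2007) stated for general measures. Their proofs add a perturbation designed to produce the Ghirlanda–Guerra identities. We cannot choose the perturbation and must use the linear field that the problem supplies.

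## 3 Preliminaries on Uniformity and Linear Separability

An encoder is a measurable map $f$ from the data space to $S^{m-1}$, $m\ge2$. For $\alpha,t>0$, the two metrics of Wang and Isola are
$$\mathcal L_{\rm align}(f)=\mathbb E_{(x,x')\sim p_{\rm pos}}|f(x)-f(x')|^\alpha,\qquad \mathcal L_{\rm uniform}(f)=\log\mathbb E_{x,x'\overset{\rm iid}\sim p_{\rm data}}e^{-t|f(x)-f(x')|^2}.$$
The encoder is *perfectly aligned* if $\mathcal L_{\rm align}(f)=0$. It is *perfectly uniform* if $f(x)$ has the uniform law $\sigma$. By their Proposition 1, $\sigma$ is the unique feature law minimizing $\mathcal L_{\rm uniform}$. We call the excess over this minimum the *uniformity gap*.

**Assumption.** Each input has a label $y(x)\in\{1,\dots,C\}$, with $C\ge2$, and each label has probability $1/C$.

A linear probe fires on a cap $\{u:w\cdot u>b\}$. Given caps $A_i$, the *private region* of $A_i$ is
$$D_i=A_i\setminus\bigcup_{j\ne i}A_j.$$

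**Definition (Separable mass).**
$$\operatorname{sep}(f)=\sup_{A_1,\dots,A_C}\mathbb P\big(f(x)\in D_{y(x)}\big).$$

This is the best probability that $C$ one-vs-rest linear probes are all correct. Equivalently, $1-\operatorname{sep}(f)$ is the mass that must be deleted before every class can be cut off from the others by a hyperplane.

## 4 Class Separation on the Hypersphere

We begin informally. Among $C$ independent random caps of measure $1/C$, the number containing a given point is nearly Poisson with mean one. It equals one with probability about $1/e$. To do better, the caps would have to avoid one another.

Near a typical point of a high-dimensional sphere, caps look like Gaussian halfspaces. We show that halfspaces can avoid one another only if some of their normals form obtuse angles, and that such angles are rare among the halfspaces that matter locally.

### 4.1 Gaussian Halfspaces

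Throughout, $\ell_i(x)=u_i\cdot x-\theta_i$, for $1\le i\le n$, are affine functions on $\mathbb R^d$ with $|u_i|=1$. No bound depends on $n$, $d$, the $u_i$ or the $\theta_i$. We write $a_-=\max(-a,0)$.

**Proposition 1 (Leave-one-out inequality).** *Let $\xi_1,\dots,\xi_n$ be jointly Gaussian, with arbitrary means, positive variances and nonnegative covariances. Put*
$$q=\mathbb P(\xi_j\le0\ \forall j),\qquad c_i=\mathbb P(\xi_i>0,\ \xi_j\le0\ \forall j\ne i).$$
*Then $q>0$ and*
$$q\prod_i(1+c_i/q)\le1.\tag{1}$$
*Consequently, for $0<\varepsilon\le1/e$,*
$$\sum_i\min(c_i,\varepsilon)\le 1/e+2\varepsilon\log(1/\varepsilon).\tag{2}$$

*Proof.* See Appendix A.1.

Independent variables give equality in (1). The next result lets us dispense with the sign assumption.

**Proposition 2 (Positivity from a linear field).** *Let $G_x(j)=e^{\ell_j(x)}/\sum_ke^{\ell_k(x)}$ and $X\sim N(0,L\,\mathrm{Id})$. There is a universal function $\omega$, with $\omega(L)\to0$ as $L\to\infty$, such that*
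$$\mathbb E\sum_{i,j}G_X(i)G_X(j)(u_i\cdot u_j)_-\le\omega(L).$$

*Proof.* See Appendix A.2.

Together they bound the separable mass of small classes that are separated with a margin.

**Proposition 3.** *For all $c,\eta>0$ there is $L_0$ with the following property. Let $L\ge L_0$, let $X\sim N(0,L\,\mathrm{Id})$, and let $I\in\{0,\dots,n\}$ be jointly distributed with $X$. Suppose that for each $i\ge1$:*

- *$\mathbb P(I=i)\le e^{-cL}$;*
- *on $\{I=i\}$, we have $\ell_i(X)\ge1$ and $\ell_j(X)\le-1$ for all $j\ne i$.*

*Then $\mathbb P(I\ne0)\le1/e+\eta$.*

*Proof.* See Appendix A.3.

### 4.2 Limiting Separability of Uniform Encoders

On the sphere, no margin needs to be assumed.

**Theorem 1 (Private regions of caps).** *For every $\eta\in(0,1)$ there is $N$ such that the following holds for $m\ge N$ and $0<p\le1/N$. Every finite family of caps in $S^{m-1}$, each of measure at least $\eta p$, satisfies*
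$$\sum_i\min(\sigma(D_i),p)\le1/e+\eta.$$

*Proof.* See Appendix A.4.

**Theorem 2 (The price of perfect uniformity).** *Suppose there are $C$ balanced classes.*

1. *For every $\eta>0$ there is $N$, depending only on $\eta$, such that for $m,C\ge N$ every perfectly uniform encoder has $\operatorname{sep}(f)\le1/e+\eta$. The bound also holds whenever the uniformity gap is below some $\gamma(m,C,t,\eta)>0$.*
2. *Suppose positive pairs share labels almost surely and a perfectly aligned and uniform encoder exists. Then some perfectly aligned and uniform encoder has $\operatorname{sep}(f)\ge(1-1/C)^{C-1}>1/e$.*
3. *Suppose positive pairs share labels almost surely. Then some perfectly aligned encoder has $\operatorname{sep}(f)=1$ and uniformity gap at most $e^{2t}/C$.*

*Proof.* See Appendix A.5.

**Relation with the contrastive loss.** Suppose a perfectly aligned and uniform encoder exists. Then every minimizer of $\mathcal L_{\rm align}+\lambda\mathcal L_{\rm uniform}$, $\lambda>0$, is perfectly uniform. By Theorem 1 of Wang and Isola, so is every minimizer of the limiting contrastive loss. Part 1 therefore applies to all these minimizers. Part 3 shows that, at perfect alignment, improving uniformity can force the separable mass down from $1$ to about $0.37$.

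**Relation with top-1 accuracy.** A classifier that outputs the largest of $C$ linear scores has polyhedral decision regions, and these can tile the sphere. For example, $C$ equal wedges in the first two coordinates give top-1 accuracy one. What Theorem 2 rules out is that each class be recognized by its own hyperplane, as in the cap picture.

**Relation with soft packings.** For congruent caps of measure $p$, the sum in Theorem 1 is the measure covered exactly once. Since $N$ does not depend on $p$, we may pass to flat space.

**Corollary 1.** *A periodic arrangement of congruent balls in $\mathbb R^d$, of any finite density, covers at most a fraction $1/e+o_d(1)$ of space exactly once.*

*Proof.* See Appendix A.5.

## 5 Discussion

For many balanced classes in high dimension, perfect uniformity and cap-shaped classes are compatible on a $1/e$ fraction of the data and asymptotically no more. Two questions remain.

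**The width of the transition.** The threshold $\gamma$ comes from compactness, and we give no useful rate for the $o(1)$ term. Our results thus describe the optimum of the objectives and make no numerical prediction for a trained network. How does the best separable mass behave for gaps between $\gamma$ and $e^{2t}/C$?

**Beyond nonnegative covariances.** Does (1) hold for symmetric slabs under an arbitrary centered Gaussian law? For two slabs it is Šidák's inequality.

## A Proofs

Appendices A.1–A.3 prove the Gaussian statements, A.4 transfers them to the sphere, and A.5 returns to encoders. The letter $g$ denotes a standard Gaussian variable or vector. Besides Prékopa's theorem on log-concave marginals and the Gaussian Poincaré inequality, we use the following facts.

- **(F1)** Let $X$ have a smooth positive log-concave density with respect to $N(y,s\,\mathrm{Id})$. For convex Lipschitz $\varphi$, we have $\mathbb E\varphi(X-\mathbb EX+y)\le\mathbb E\varphi(y+\sqrt s\,g)$ (Hargé, 2004).
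- **(F2)** For the same $X$ and smooth bounded Lipschitz $h$, we have $|\operatorname{Cov}(X,h(X))|\le s\,\mathbb E|\nabla h(X)|$. This is an asymmetric Brascamp–Lieb inequality (Carlen et al., 2013).
- **(F3)** If $g,g'$ are standard Gaussian vectors with correlation $\rho\in[0,1]$, then $\|\mathbb E[h(g)\mid g']\|_2\le\|h\|_{1+\rho^2}$ (Nelson, 1973).
- **(F4)** Among subsets $E$ of a sphere with given measure, caps maximize $\iint_{E\times E}K(u\cdot u')\,d\sigma\,d\sigma$ for nonnegative nondecreasing $K$ (Baernstein and Taylor, 1976). They also minimize the measure of every geodesic neighborhood (Lévy's isoperimetric inequality).
- **(F5)** For fixed $k$, the projection of a uniform point of $\sqrt m\,S^{m-2}$ onto a $k$-dimensional subspace tends to a standard Gaussian in total variation (Diaconis and Freedman, 1987).

### A.1 Proof of Proposition 1

After rescaling, write $\xi_i=\ell_i(g)$ with $u_i\cdot u_j\ge0$. All $\ell_i$ are negative at a large negative multiple of $\sum_ju_j$, so $q>0$.

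**1. We smooth the constraints.** Fix $k>0$ and put
$$\psi(z)=\log(1+e^{kz}),\qquad V=\sum_i\psi(\ell_i),\qquad V_i=V-\psi(\ell_i).$$
Define $\Phi(s,y)=-\log\mathbb Ee^{-V(y+\sqrt s g)}$, and define $\Phi_i$ likewise from $V_i$. On $[0,1]\times\mathbb R^d$ these functions have bounded first and second spatial derivatives. Each solves $\partial_s\Phi=\frac12\Delta\Phi-\frac12|\nabla\Phi|^2$.

Set $R_i=\Phi-\Phi_i$ and $H=\Phi-\sum_iR_i$. Then $H(0,\cdot)=0$, and substitution gives
$$\Big(\partial_s-\tfrac12\Delta+\nabla\Phi\cdot\nabla\Big)H=\tfrac12\Big(|\nabla\Phi|^2-\sum_i|\nabla R_i|^2\Big).\tag{3}$$

**2. We show that the right side of (3) is nonnegative.** Let $\nu$ and $\nu_i$ be $N(y,s\,\mathrm{Id})$ reweighted by $e^{-V}$ and $e^{-V_i}$ and normalized. Put $a_i=\mathbb E_\nu\psi'(\ell_i)\ge0$. Then $\nabla\Phi=\sum_ia_iu_i$, so the sign assumption gives $|\nabla\Phi|^2\ge\sum_ia_i^2$.

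We also have $\nabla\Phi=(y-\mathbb E_\nu X)/s$, and similarly for $\Phi_i$. With $h_i=e^{-\psi(\ell_i)}$, (F2) yields
$$|\nabla R_i|=\frac{|\operatorname{Cov}_{\nu_i}(X,h_i)|}{s\,\mathbb E_{\nu_i}h_i}\le\frac{\mathbb E_{\nu_i}[\psi'(\ell_i)h_i]}{\mathbb E_{\nu_i}h_i}=a_i.$$

**3. We deduce (1).** Let $dZ_s=dB_s-\nabla\Phi(1-s,Z_s)\,ds$ with $Z_0=0$, where $B$ is Brownian motion. By (3) and Itô's formula, $H(1-s,Z_s)$ is a supermartingale. Hence $H(1,0)\ge0$, that is,
$$\sum_i\Phi_i(1,0)\ge(n-1)\Phi(1,0).$$
Letting $k\to\infty$ gives $\prod_i(q+c_i)\le q^{n-1}$, which is (1).

**4. We deduce (2).** Let $W=\sum_i\min(c_i,\varepsilon)$. Concavity of the logarithm and (1) give
$$(W/\varepsilon)\log(1+\varepsilon/q)\le\log(1/q).$$
If $q\le\varepsilon^2$, then $\varepsilon/q\ge q^{-1/2}$, so $W\le2\varepsilon$. Otherwise we use $\log(1+\varepsilon/q)\ge\varepsilon/(q+\varepsilon)$ to get
$$W\le(q+\varepsilon)\log(1/q)\le1/e+2\varepsilon\log(1/\varepsilon).\qquad\square$$

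### A.2 Proof of Proposition 2

Conditioning on a sampled index gives the field a drift. We show that this drift has an almost nonnegative inner product with the normal of a resampled index. We then write each normal as a sum of averaged drifts plus a slowly varying remainder.

We may assume $L\ge1$. Let $k$ be the largest integer with $k^{k+1}\le L$. Let $F=\log\sum_je^{\ell_j}$, which is convex and $1$-Lipschitz. Realize $X=B_L$ for a Brownian motion $B$. Given $B$, draw $J\sim G_X$.

**1. We find two scales with nearly the same drift.** For $0<T\le L$, put $Y_T=B_{L-T}$ and
$$b_T=\mathbb E\big[u_J-\nabla F(X)\mid J,(B_s)_{s\le L-T}\big].$$
Under this conditioning, the density of $X$ is proportional to
$$\exp\big(-|x-Y_T|^2/(2T)+\ell_J(x)-F(x)\big).\tag{4}$$
Thus $b_T$ depends only on $(J,Y_T)$, and integration by parts gives
$$Tb_T=\mathbb E[X-Y_T\mid J,Y_T].\tag{5}$$
Since $\nabla F(X)=\mathbb E[u_J\mid X]$, we have $\mathbb E|b_T|^2\le1$. As $T$ decreases, $b_T$ is a martingale, so its increments are orthogonal. Hence there is $T\in\{k,k^2,\dots,k^k\}$ such that, with $T'=kT$ and $b'=b_{T'}$,
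$$\mathbb E|b_T-b'|\le k^{-1/2}.\tag{6}$$

**2. We bound the weight of normals opposed to $b'$.** Let $\bar F=\mathbb E[F(X)\mid Y_{T'}]$. By (4), (5) and (F1), applied conditionally on $(J,Y_{T'})$,
$$\mathbb E(F(X-T'b')-\bar F)_+\le\mathbb E(F(X)-\bar F)_+.$$
Adding $\mathbb E(\bar F-F(X))_+$ and using the Poincaré inequality, we get
$$\mathbb E\big(F(X-T'b')-F(X)\big)_+\le\mathbb E|F(X)-\bar F|\le\sqrt{T'}.$$
The difference on the left equals $\log\sum_jG_X(j)e^{-T'b'\cdot u_j}$. Since $e^{z_-}\le1+e^{-z}$, it follows that
$$\mathbb E\log\sum_jG_X(j)e^{T'(b'\cdot u_j)_-}\le1+\sqrt{T'}.\tag{7}$$

**3. We transfer (7) along a Markov chain.** Write $Y=Y_T$ and $J_0=J$. Using fresh randomness, draw $X_{r+1}$ from the law of $X$ given $Y$ and $J=J_r$. Then draw $J_{r+1}\sim G_{X_{r+1}}$.

Given $Y$, the chain $(J_r)$ is stationary and reversible. Its transition operator $P$ is positive semidefinite, because $J_0$ and $J_1$ are independent samples from $G_{X_1}$ given $(Y,X_1)$. Write $b(j)$ for the value of $b_T$ when $J=j$, and write $u(j)=u_j$. Then $b=u-Pu$.

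For $r\ge1$, the triple $(Y,X_r,J_r)$ has the law of $(Y,X,J)$. Also, $J_r$ is independent of $X$ given $(Y,J_0)$. Hence (5) gives
$$\mathbb E\,\mathrm{KL}(G_{X_r}\|G_X)=\mathbb E\,u_{J_r}\cdot(X_r-X)=T\,\mathbb E\,u_{J_r}\cdot\big(b(J_r)-b(J_0)\big)\le2T.$$
Apply the inequality $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^h$ with $\mu=G_{X_r}$ and $\mu'=G_X$. Together with (7), it gives
$$T'\,\mathbb E(b'\cdot u_{J_r})_-\le2T+1+\sqrt{T'}.$$
Extend the chain to all integer times. Using (6), $T'\ge k^2$, stationarity and reversibility, we obtain
$$\mathbb E\big(b(J_r)\cdot u_{J_s}\big)_-\le5k^{-1/2}\qquad(r\ne s).\tag{8}$$

**4. We recover the normals from the drifts.** For an integer $R\ge1$ put $a=P^Ru$, so that $u=a+\sum_{r=0}^{R-1}P^rb$. By the Markov property and reversibility,
$$u_{J_0}\cdot u_{J_1}=a(J_0)\cdot a(J_1)+\sum_{r=0}^{R-1}\mathbb E\big[u_{J_0}\cdot b(J_{1+r})+b(J_{-r})\cdot u_{J_{1+R}}\,\big|\,Y,J_0,J_1\big].$$
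The first term is at least $-|a(J_0)-a(J_1)|^2/4$. The spectrum of $P$ lies in $[0,1]$, so
$$\mathbb E|a(J_0)-a(J_1)|^2\le2\max_{0\le z\le1}z^{2R}(1-z)\le1/R.$$
Jensen's inequality and (8) now give
$$\mathbb E(u_{J_0}\cdot u_{J_1})_-\le\frac1{4R}+\frac{10R}{\sqrt k}.$$
The left side is the quantity in the proposition. Taking $R=\lceil k^{1/4}\rceil$ bounds it by $O(k^{-1/4})$, which tends to zero as $L\to\infty$. $\square$

### A.3 Proof of Proposition 3

The case $n=1$ is immediate, so let $n\ge2$. Fix $\varepsilon\in(0,1/e]$, and put $\beta=\log(1/\varepsilon)$ and $T=4\beta/c$. Take $L>T$.

**1. We prune the family so that the true label has substantial Gibbs weight.** By Prékopa's theorem,
$$M_j(s)=\mathbb P\big(\ell_j(X)\ge\ell_k(X)-s\ \ \forall k\ne j\big)$$
is log-concave in $s$. We have $\sum_jM_j(-1)\le1$ and $\mathbb P(I=j)\le M_j(-2)$.

Call $j$ *good* if $0<M_j(-1)\le e^\beta M_j(-2)$. The other nonzero labels have total probability at most $\varepsilon$, so we may assume that a good index exists. For good $j$, log-concavity gives $M_j(s)\le M_j(-1)e^{\beta(s+1)}$ for $s\ge-1$. With $h=\max_k\ell_k$, this yields
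$$\mathbb E\sum_{j\text{ good}}e^{2\beta(\ell_j(X)-h(X))}\le\sum_{s=0}^\infty e^{-2\beta s}\sum_{j\text{ good}}M_j(s+1)\le2\varepsilon^{-2}.$$
Let $G_x(j)\propto e^{2\beta\ell_j(x)}$ on the good indices. When $I$ is good, the sum inside the expectation is $1/G_X(I)$. By Markov's inequality,
$$\mathbb P\big(I\text{ good},\ G_X(I)<\varepsilon^3\big)\le2\varepsilon.$$

**2. We reveal most of $X$.** Write $X=Y+W$ with independent $Y\sim N(0,(L-T)\mathrm{Id})$ and $W\sim N(0,T\,\mathrm{Id})$. Take $Y$ independent of $I$ given $X$, and put $\pi_i=\mathbb P(I=i\mid Y)$ for $i\ge1$. Applying (F3) to the function $\mathbb P(I=i\mid X)\in[0,1]$ gives
$$\mathbb E\pi_i^2\le\mathbb P(I=i)^{2/(2-T/L)}\le\mathbb P(I=i)\,e^{-cT/2}=\varepsilon^2\,\mathbb P(I=i).$$
Therefore $\mathbb E\sum_i\pi_i\mathbf 1\{\pi_i>\varepsilon\}\le\varepsilon$.

Let $F=\log\sum_{j\text{ good}}e^{2\beta\ell_j}$. Jensen's inequality and Gaussian integration by parts give
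$$\mathbb E\,\mathrm{KL}(G_X\|G_Y)=\mathbb E[\nabla F(X)\cdot W-F(X)+F(Y)]\le T\,\mathbb E\Delta F(X)\le4\beta^2T.$$
If some $i$ has $G_X(i)\ge\varepsilon^3$ and $G_Y(i)<a$, this divergence is at least $\varepsilon^3\log(1/a)-\log2$. Choose $a=a(\varepsilon,c)>0$ so that this event has probability at most $\varepsilon$. With $S(Y)=\{i\text{ good}:G_Y(i)\ge a\}$, the estimates so far give
$$\mathbb P(I\ne0)\le5\varepsilon+\mathbb E\sum_{i\in S(Y)}\min(\pi_i,\varepsilon).\tag{9}$$

**3. We apply the two propositions.** Use Proposition 2 with the Gaussian vector $2\beta Y$. The probability that some $i,j\in S(Y)$ have $u_i\cdot u_j<-\varepsilon/T$ is at most
$$\frac{T}{\varepsilon a^2}\,\omega\big(4\beta^2(L-T)\big).$$
This is at most $\varepsilon$ once $L$ is large in terms of $\varepsilon$ and $c$.

Fix any $Y$ outside that event, and let $g$ be an independent scalar Gaussian. The variables
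$$\xi_i=\ell_i(Y+W)+\sqrt\varepsilon\,g,\qquad i\in S(Y),$$
have conditional covariances $Tu_i\cdot u_j+\varepsilon\ge0$. Since $\mathbb P(|\sqrt\varepsilon g|<1)\ge1-\varepsilon$, the margin assumption shows that their probabilities $c_i$ satisfy $c_i\ge(1-\varepsilon)\pi_i$. Now (2) and (9) give
$$\mathbb P(I\ne0)\le1/e+7\varepsilon+2\varepsilon\log(1/\varepsilon).$$
Choosing $\varepsilon$ small in terms of $\eta$ finishes the proof. $\square$

### A.4 Proof of Theorem 1

Fix $\eta$, and consider any sequence of admissible families with $m\to\infty$ and $p\to0$. Choose $\Omega_i\subset D_i$ of measure $\min(\sigma(D_i),p)$. It suffices to prove $\limsup\sum_i\sigma(\Omega_i)\le1/e$.

**1. We identify the scale of a cap boundary.** Let $v(\rho)\propto\int_0^\rho\sin^{m-2}$ be the measure of a cap of angular radius $\rho$, extended by $1$ beyond $\pi$. This function is log-concave. Define $r$ by $v(r)=p$, and put $\kappa=m\cot r$. Since $p\to0$, the Gaussian limit of a coordinate gives $\sqrt m\cos r\to\infty$. Hence
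$$\sqrt m/\kappa=o(\sin r),\qquad1/\kappa=o(\cos r).\tag{10}$$
For fixed $z$,
$$\Big(\frac{\sin(r+z/\kappa)}{\sin r}\Big)^{m-2}=\Big(1+\frac zm+O(\kappa^{-2})\Big)^{m-2}\to e^z.$$
For $-\kappa r<z<0$, the left side is at most $e^{z/2}$, by concavity of $\log\sin$. Dominated convergence gives
$$v(r+z/\kappa)/p\to e^z\quad\text{locally uniformly in }z.\tag{11}$$
In particular, the radii defined by $v(r_-)=\eta p$ and $v(r_+)=2p$ are $r+O(1/\kappa)$.

Let $A_i$ have center $w_i$ and radius $r_i\ge r_-$. If some cap has measure above $1-\eta p$, all other private regions lie in its complement, and $\sum_i\sigma(\Omega_i)\le2p$. So we may assume $r_i\in[r_-,\pi-r_-]$ for every $i$.

Fix $\varepsilon>0$, and put $\delta=\varepsilon/\kappa$ and $c=\varepsilon^2/8$. Fix $L\ge L_0(c,\varepsilon)$ from Proposition 3, large enough that $4e^{-cL}\le\varepsilon$.

**2. We create a margin.** This step adapts the argument of Kneser (1951) for parallel sets. For any subfamily, let $\mathcal U_s$ be the union of its caps with radii changed to $r_i+s$. Assign each point $u$ to the smallest index in the subfamily minimizing $\operatorname{dist}(u,w_i)-r_i$. By the triangle inequality, the cell of $i$ is star-shaped about $w_i$.

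In polar coordinates about $w_i$, a ray of this cell with length $\rho$ contributes $v(\min(\rho,r_i+s))$ to $\sigma(\mathcal U_s)$. Log-concavity and (11) therefore give
$$\sigma(\mathcal U_{2\delta}\setminus\mathcal U_{-2\delta})\le\frac{v(r_-+2\delta)}{v(r_--2\delta)}-1=e^{4\varepsilon}-1+o(1).$$
Define
$$E_i=\{u\in\Omega_i:\operatorname{dist}(u,w_i)<r_i-2\delta,\ \operatorname{dist}(u,w_j)\ge r_j+2\delta\ \ \forall j\ne i\}.$$
Form the subfamily by keeping each cap independently with probability $1/2$. A point of $\Omega_i$ violating the first condition lies in $\mathcal U_{2\delta}\setminus\mathcal U_{-2\delta}$ if $i$ is kept. One violating the condition for $j$ lies there if $j$ is kept and $i$ is dropped. Thus
$$\sum_i\sigma(\Omega_i\setminus E_i)\le4(e^{4\varepsilon}-1)+o(1).\tag{12}$$

**3. We localize.** Let $\phi$ be the acute angle with $\sin\phi=\delta\sqrt{mL}$. By (10), $\phi=o(\sin r_-)$. Draw $Y\sim\sigma$ and a uniform unit vector $Z\perp Y$. Put
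$$X=\sqrt{mL}\,Z,\qquad U=\cos\phi\,Y+\delta X.$$
Then $U\sim\sigma$. For almost every $Y$, the function
$$\ell_j(X)=\frac{w_j\cdot U-\cos r_j}{\delta\sin\operatorname{dist}(Y,w_j)}$$
is affine on $Y^\perp$ with unit gradient. With $\rho=\operatorname{dist}(U,w_j)$, concavity of the sine gives
$$|\cos\rho-\cos r_j|\ge\tfrac12|\rho-r_j|(\sin\rho+\sin r_j).$$
Also $\sin\operatorname{dist}(Y,w_j)\le\sin\rho+\phi\le\sin\rho+\sin r_j$ eventually. Hence $U\in E_i$ implies $\ell_i(X)\ge1$ and $\ell_j(X)\le-1$ for all $j\ne i$.

Write $p_i=\mathbb P(U\in E_i\mid Y)$.

**4. We discard the large $p_i$.** Let $Z',U'$ be an independent copy of $Z,U$ given $Y$. Then $U\cdot U'=\cos^2\phi+\sin^2\phi\,(Z\cdot Z')$. By a change of variables, $(U,U')$ has density $K(u\cdot u')$ with respect to $\sigma\otimes\sigma$, where
$$K(s)\propto\Big(\frac{(s-\cos2\phi)_+}{1+s}\Big)^{(m-4)/2}(1-s^2)^{-1/2}.$$
This is nondecreasing for $m\ge5$ and $\phi\le\pi/4$.

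Merge the disjoint sets $E_i$ into at most $1/p+1$ groups, each of measure at most $2p$. Let $Q$ be a cap with center $w$ and radius $r_+$. By (F4),
$$\mathbb E\sum_ip_i^2\le(2+2p)\,\mathbb P(U'\in Q\mid U\in Q).$$

Write $U'=\cos\chi\,U+\sin\chi\,Z''$, where $Z''$ is a uniform unit vector orthogonal to $U$ and $\chi$ is independent of $(U,Z'')$. Since $Z\cdot Z'\to0$ in probability,
$$1-\cos\chi=(1+o_{\mathbb P}(1))\,\varepsilon^2Lm/\kappa^2.$$
Given $U\in Q$, (11) shows that $\kappa(r_+-\operatorname{dist}(U,w))$ converges in law to a standard exponential variable $\mathsf E$. By (10), the sine and cosine of $\operatorname{dist}(U,w)$ are asymptotic to $\sin r$ and $\cos r$. Consequently, given $U\in Q$,
$$\frac\kappa{\sin r}(w\cdot U'-\cos r_+)\ \Rightarrow\ \mathsf E-\varepsilon^2L+\varepsilon\sqrt{2L}\,g,$$
with $g$ independent of $\mathsf E$. By the exponential moment of order $1/2$, the limit is positive with probability at most $2e^{-\varepsilon^2L/4}=2e^{-2cL}$. Therefore
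$$\mathbb E\sum_ip_i\mathbf 1\{p_i>e^{-cL}\}\le4e^{-cL}+o(1)\le\varepsilon+o(1).\tag{13}$$

**5. We discard the tiny $p_i$.** Moving $Z$ through an angle $(mL)^{-1/2}$ moves $U$ by at most $\delta$, and the $\delta$-neighborhood of $E_i$ lies in $D_i$. Let $\tilde v$ be the cap measure on $S^{m-2}$. For $p_i>0$, isoperimetry gives
$$\frac{\mathbb P(U\in D_i\mid Y)}{p_i}\ge\frac{\tilde v\big(\tilde v^{-1}(p_i)+(mL)^{-1/2}\big)}{p_i}.$$
By log-concavity, the right side is nonincreasing in $p_i$. At a fixed value $p_*$, it tends to $\mathsf N(\mathsf N^{-1}(p_*)+L^{-1/2})/p_*$, where $\mathsf N$ is the normal distribution function. This limit diverges as $p_*\to0$. Choose $p_*=p_*(\varepsilon,L)$ so that it exceeds $1/\varepsilon$. Since the $D_i$ are disjoint, for large $m$ we have
$$\sum_ip_i\mathbf 1\{p_i<p_*\}\le\varepsilon.\tag{14}$$

**6. We pass to Gaussian space.** Fix $Y$ and retain the indices with $p_*\le p_i\le e^{-cL}$. There are at most $1/p_*$ of them. Project $X$ onto the span of their gradients. By (F5), this projection can be coupled to equal an $N(0,L\,\mathrm{Id})$ vector with probability $1-o(1)$, uniformly in $Y$.

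Set $I=i$ if the coupling succeeds, $i$ is retained and $U\in E_i$. Otherwise set $I=0$. By Step 3, Proposition 3 applies, so the retained $p_i$ sum to at most $1/e+\varepsilon+o(1)$. Averaging over $Y$ and adding (12)–(14), we obtain
$$\limsup\sum_i\sigma(\Omega_i)\le1/e+3\varepsilon+4(e^{4\varepsilon}-1).$$
Letting $\varepsilon\to0$ proves the theorem. $\square$

### A.5 Proofs of Theorem 2 and Corollary 1

**Part 1.** Let $s(m,C)$ be the supremum of $\sum_i\min(\sigma(D_i),1/C)$ over families of $C$ caps. Every perfectly uniform encoder has $\operatorname{sep}(f)\le s(m,C)$.

We may assume $\eta<1$. Caps of measure below $\eta/(3C)$ contribute at most $\eta/3$ in total, and removing them only enlarges the other private regions. Theorem 1, with $p=1/C$ and tolerance $\eta/3$, gives $s(m,C)\le1/e+2\eta/3$ for large $m$ and $C$.

Now fix $m,C,t$, and take encoders $f_k$ whose uniformity gaps tend to zero. By compactness and uniqueness of the minimizer, their feature laws $\mu_k$ converge weakly to $\sigma$. Choose caps within $1/k$ of optimal for $f_k$, parametrized by $w\in S^{m-1}$ and $b\in[-2,2]$. Any subsequence has a further subsequence along which the parameters converge. The limiting hyperplanes are $\sigma$-null, so $\mu_k(D_i^{(k)})\to\sigma(D_i)$ along it. Hence $\limsup_k\operatorname{sep}(f_k)\le s(m,C)$, and the required $\gamma$ exists.

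**Part 2.** For $C$ independent uniformly placed caps of measure $1/C$,
$$\mathbb E\sum_i\sigma(D_i)=(1-1/C)^{C-1}.$$
Fix a family attaining at least this value. Since $\sigma(D_i)\le1/C$, the sphere has a partition into sets $\Omega_i\supset D_i$ of measure $1/C$.

Let $f_0$ be perfectly aligned and uniform. The law of $f_0(x)$ given $y(x)=i$ is at most $C\sigma$, so it has no atoms. Some Borel map $T_i$ therefore sends it to $C\sigma|_{\Omega_i}$. The encoder $f(x)=T_{y(x)}(f_0(x))$ is perfectly aligned and uniform, and $\operatorname{sep}(f)\ge\sum_i\sigma(D_i)$.

**Part 3.** Draw independent $z_1,\dots,z_C\sim\sigma$ and set $f(x)=z_{y(x)}$. This encoder is perfectly aligned. The points are almost surely distinct, so small caps give $\operatorname{sep}(f)=1$.

Let $\mathcal E$ be the mean Gaussian potential of $\sigma$. Jensen's inequality gives $\mathcal E\ge e^{-2t}$. The expectation of $\exp\mathcal L_{\rm uniform}(f)$ is at most $\mathcal E+1/C$. Some choice of distinct points therefore has gap at most $\log(1+1/(C\mathcal E))\le e^{2t}/C$. $\square$

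**Corollary 1.** Fix $\eta$, a dimension $d$ with $d+1\ge N(\eta)$, and a periodic arrangement of unit balls. Let $\Delta_\theta$ be the density of points within $1-\theta$ of one center and farther than $1+\theta$ from all others. By periodicity, $\Delta_\theta$ tends to the exactly-once density as $\theta\to0$.

Cover all but measure $\theta$ of $S^d$ by finitely many disjoint patches, each $(1+\theta/2)$-bi-Lipschitz to a Euclidean ball. Transfer the centers, scaled by $\rho$, into each patch, and place caps of radius $\rho$ at them. As $\rho\to0$, the effects of patch boundaries vanish. These caps then cover at least $(1-O_d(\theta))\Delta_\theta-o(1)$ of the sphere exactly once. Theorem 1 bounds this measure by $1/e+\eta$. Letting $\rho\to0$ and then $\theta\to0$ completes the proof. $\square$
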